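# Oracle accuracy of the $l_0$-LMS algorithm in compressive sensing with recycled measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $l_0$-LMS algorithm reconstructs a $K$-sparse vector of length $N$ by passing repeatedly through $M<N$ noisy measurements. Its existing mean square theory treats every row as independent of the current estimate, which fails once the rows are recycled. This paper analyzes the unmodified recursion without that assumption. For Gaussian measurements, $M$ of order $K\ln(N/K)$ is shown to suffice, for step sizes up to any fixed fraction of the classical limit $2M/(N+2)$. The iterates enter an explicit neighborhood of the oracle least squares estimate at an explicit rate. When the nonzero coefficients are well outside the attraction range, matching upper and lower bounds give the order of the steady-state mean square deviation (MSD). In the usual sparse regime the MSD is $(1+o(1))K\sigma^2$, the oracle value including its constant.

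## 1 Introduction

### 1.1 Overview of the problem

In compressive sensing (CS), a vector $s\in\mathbb R^N$ with $K$ nonzero entries is to be recovered from
$$y=As+v,$$
where $A$ is $M\times N$. Throughout, $s$ is fixed, the entries of $A$ are independent $\mathcal N(0,1/M)$, and $v\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, with $\sigma\ge0$.

Jin, Gu and Mei [1] proposed to feed the rows of $A$ cyclically to the $l_0$-LMS filter of [2]. The filter has a step size $\mu$, an attraction weight $\kappa$ and an attraction range $1/\alpha$. Their Theorem 1 gives the condition $0<\mu<2M/(N+2)$ and expresses the steady-state MSD through two unevaluated moments of the output. Bounding these moments, they obtain
$$\mathrm{MSD}\le\frac{M^2}{2\mu M-(N+2)\mu^2}\Big[2\kappa\Big(1-\frac\mu M\Big)(N+\alpha\|s\|_1)+N\kappa^2\alpha^2+\frac{N\mu^2\sigma^2}{M}\Big].\tag{1}$$

The derivation uses the independence assumption and nowhere uses sparsity. If it applied to recycled rows, taking $\kappa$ small would recover every $s\in\mathbb R^N$ from $M<N$ noiseless measurements, which is impossible. The number of measurements required and the choice of parameters are left open in [1].

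### 1.2 Existing analyses

**Adaptive filters.** Su et al. [3] derived a finer MSD formula for system identification, assuming independence and Gaussian tap weights. He et al. [4] studied a diffusion version with recycled data. They give a spectral step-size condition for a fixed matrix, but their mean square analysis again assumes independence.

**Projection and Kaczmarz methods.** Zero attraction combined with projection onto the solution space is analyzed in [5, 6]. In our notation, Chen and Gu [6] require $\alpha$ times the initial error to be below a constant. Their error bound is linear in the step size and in $\|v\|_2$. The randomized sparse Kaczmarz method converges linearly, with a rate that is not made explicit in [7]. Jeong and Needell [8] combine Kaczmarz passes with hard thresholding. For sub-Gaussian rows they reach squared error of order $K\sigma^2\ln N$ from order $K\ln(N/K)\ln^2M$ measurements, with $K$ known and a small inner step.

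**Penalized least squares.** The attractor of $l_0$-LMS is, up to sign and scale, the derivative of the minimax concave penalty. The corresponding batch estimator is known to have the oracle property [9, 10]. Variance-reduced methods, which periodically compute full gradients, reach statistical precision for such penalties [11].

To our knowledge, no recovery guarantee has been proved for the recursion of [1] itself.

### 1.3 Our work

We prove such a guarantee with the optimal order of measurements. Under the conditions of Theorem 2, we also show that
$$\mathrm{MSD}\asymp K\sigma^2+\frac{N\mu^4\sigma^4}{M^2\kappa^2\alpha^2}.$$
Thus the oracle accuracy known for batch estimators can be reached with one row per iteration and a constant step of order $M/N$. No averaging, variance reduction or knowledge of $K$ is needed.

Section 2 describes the algorithm and the conditions. Section 3 states and discusses the results, and Section 4 concludes. The theorems are proved in the appendices.

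## 2 The Algorithm

### 2.1 $l_0$-LMS with recycled rows

Let $a_0^T,\dots,a_{M-1}^T$ be the rows of $A$. Indices of rows and measurements are read modulo $M$, and a pass through all rows is called a *period*. For $\mu,\kappa,\alpha>0$, the recursion of [1] is
$$e_n=y_n-a_n^Tw_n,\qquad w_{n+1}=w_n+\mu e_na_n+\kappa g(w_n),\tag{2}$$
where $g(x)=-\alpha\,\mathrm{sgn}(x)(1-\alpha|x|)_+$ acts entrywise.

Let $S$ be the support of $s$. A subscript $S$ or $S^c$ selects entries of a vector or columns of $A$, and $\|\cdot\|$ is the Euclidean norm. The *oracle estimate* $s^*$ is the least squares solution supported on $S$. Define
$$\lambda=\frac{M\kappa\alpha}{\mu},\qquad k=\frac{M}{\ln(eN/M)},\qquad K_0=\#\{i:0<|s_i|<2/\alpha\}.$$
Here $\lambda$ is the effective regularization level, and $K_0$ counts the coefficients that the attractor may bias.

### 2.2 Conditions on the parameters

Fix $\varepsilon\in(0,1)$. The symbols $c,C$ denote positive constants that depend only on $\varepsilon$ and may change between occurrences. For a small $\delta>0$, the conditions are:

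- **(A1)** $2M\le N$ and $1\le K\le\delta^2k$.
- **(A2)** $\mu\le(1-\varepsilon)\,2M/(N+2)$.
- **(A3)** $\sigma\sqrt{\ln N}\le\delta\lambda$ and $\alpha\lambda\le\delta$.
- **(A4)** $\alpha\|w_0-s\|\le\delta\sqrt k$.

The upper bound on $K$ holds whenever $M\ge\delta^{-2}K\ln(eN/K)$. For $w_0=0$ and any signal, (A3) and (A4) can be met by choosing first $\lambda$ and then $\alpha$.

## 3 Convergence analysis

### 3.1 Main results

Put
$$B=\frac{N\mu^4\sigma^4}{M^2\kappa^2\alpha^2}=\frac{N\mu^2\sigma^4}{\lambda^2},\qquad \mathcal E=B+\mu^2K\sigma^2+N^2\kappa^2\alpha^2.$$

**Theorem 1.** There is $\delta_0=\delta_0(\varepsilon)>0$ with the following property. Suppose (A1)–(A3) hold with $\delta\le\delta_0$. Then there are an event $\Omega$ with $P(\Omega)\ge1-N^{-2}$ and random variables $\Xi_n\ge0$ such that, on $\Omega$, for every $w_0$ satisfying (A4) and every $n\ge0$,
$$\|w_n-s^*\|\le CR\exp\Big(\frac{R}{\lambda\sqrt k}-\frac{c\mu n}{M}\Big)+C\lambda\sqrt{K_0}+\Xi_n,\tag{3}$$
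where $R=\|w_0-s^*\|$. The variables $\Xi_n$ satisfy
$$E[\Xi_n^2\mid\Omega]\le C\mathcal E,\qquad \Xi_n\le C\delta\lambda\sqrt k\ \text{ on }\Omega.$$
Consequently the steady-state MSD $D=\limsup_nE[\|w_n-s\|^2\mid\Omega]$ obeys
$$\big|\sqrt D-\sqrt{D^*}\big|\le C\sqrt{\mathcal E+\lambda^2K_0},\tag{4}$$
where
$$D^*=E[\|s^*-s\|^2\mid\Omega]=\big(1+O(N^{-1})\big)\frac{KM\sigma^2}{M-K-1}.$$

The proof is given in Appendices A and B. Without noise and with $K_0=0$, (3) gives $\limsup_n\|w_n-s\|\le CN\kappa\alpha$.

The term $B$ comes from the fluctuation of the coefficients outside $S$. The next theorem shows that its order is exact.

**Theorem 2.** In addition to (A1)–(A4) with $\delta\le\delta_0$, suppose that $K_0=0$, $\mu\le\delta$ and $N\kappa\alpha\le\delta\sigma\sqrt K$. Then
$$c\,(K\sigma^2+B)\le D\le C\,(K\sigma^2+B).$$

The proof is given in Appendix C.

**Corollary 1.** Fix $\varepsilon$ and $\delta\le\delta_0$, and assume (A1)–(A4), $\sigma>0$, $K_0=0$ and $\lambda=\sigma\sqrt{\ln N}/\delta$. Let $N\to\infty$ with $\ln N=o(K)$, $K=o(N)$ and $M=O(K\ln(N/K))$. Then
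$$D=(1+o(1))K\sigma^2,$$
uniformly over the step sizes in (A2).

*Proof.* We have $M/N\to0$, so $\mu\to0$ and, by (A1), $K/M\to0$. Moreover,
$$B\le\frac{4M^2\sigma^2}{N\ln N}=o(K\sigma^2),\qquad N^2\kappa^2\alpha^2\le4\lambda^2=o(K\sigma^2).$$
Now apply (4). ∎

For $w_0=0$, (A4) and $K_0=0$ are compatible when $\|s\|^2/\min_{i\in S}s_i^2\le\delta^2k/4$. Geometric continuation, a standard device in sparse optimization (see [13]), removes this restriction on the dynamic range.

**Corollary 2.** Assume (A1) and (A2) with $\delta\le\delta_0$. Let $\lambda_j=2^{-j}\lambda_0$ for $0\le j\le J$, where $\lambda_0\sqrt k\ge\|s\|$ and $\delta\lambda_J\ge\sigma\sqrt{\ln N}$. Starting from zero, run (2) in stages with
$$\alpha_j=\delta/\lambda_j,\qquad \kappa_j=\mu\lambda_j^2/(\delta M),$$
each stage $j<J$ lasting $\lceil C/\mu\rceil$ periods. With probability at least $1-(J+1)N^{-2}$, every stage $j\le J$ starts within distance $\lambda_j\sqrt k$ of $s$, and (3) holds throughout the last stage.

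*Proof.* Intersect the $J+1$ events of Theorem 1. In stage $j$, (A4) says exactly that the initial error is at most $\lambda_j\sqrt k$, and this is true for $j=0$. Lemma 2 gives $\|s^*-s\|\le C\delta\lambda_j\sqrt k$. By (3), the error after $t$ periods of stage $j$ is at most $C(e^{-c\mu t}+\delta)\lambda_j\sqrt k$. For the stated $t$ and small $\delta_0$, this is at most $\lambda_{j+1}\sqrt k$. ∎

With $\mu$ of order $M/N$, each halving of the error bound takes $O(N)$ iterations. If $\lambda_J=\sigma\sqrt{\ln N}/\delta$, then $K_0=0$ in the last stage whenever all nonzero coefficients have magnitude at least $2\delta^{-2}\sigma\sqrt{\ln N}$.

### 3.2 Discussion

- **Comparison with (1).** Under (A3), the first term of (1) alone is at least $N\lambda^2/2$. When $M=O(K\ln N)$, Theorem 1 gives $D=O(K\lambda^2)$ for any $K_0$, a gain of order $N/K$. The noise term of (1) is of order $M\sigma^2$ for steps of order $M/N$, while Corollary 1 gives a total of $(1+o(1))K\sigma^2$.

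- **Nonconvexity.** Condition (A4) lets $\alpha\|w_0-s\|$ grow like $\sqrt k$, whereas the result of [6] for the projected iteration allows a constant. This is what permits a fixed $\alpha$ to work from $w_0=0$ and still leave the nonzero coefficients unbiased.

- **Method.** We compare the iterates with a periodic orbit driven by the oracle residual. On $S$, this orbit is the moving reference point used for shuffled gradient methods in [12]. Off $S$, it is bounded through Lindley's recursion [14]. The main step is to show that zero attraction makes the orbit forget a row before that row returns (Lemma 3). This replaces the independence assumption. The other tools are the LMS energy relation [16] and standard Gaussian and chaining estimates [15].

## 4 Conclusion

The cyclic $l_0$-LMS recursion recovers sparse signals from the optimal order of Gaussian measurements. Conditions (A1)–(A4) and Corollary 2 give a rule for choosing its parameters, and Theorem 2 determines the order of its steady-state MSD in the stated range.

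The constants have not been optimized, and we do not claim that they cover the numerical settings of [1]. The proof uses Gaussianity beyond the restricted isometry property. The exact constant in front of $B$ and the sharpness of the term $N^2\kappa^2\alpha^2$ remain open.

## Appendix A: Preliminary lemmas

Write
$$\rho=\kappa\alpha,\quad \nu=\sqrt{N/M},\quad \Gamma=\lambda\sqrt k,\quad \varsigma=\mu\sigma/\sqrt M,\quad L=\lfloor M/3\rfloor,\quad \beta=L\rho/4 .$$
Let $I=\{2L,\dots,M-1\}$, and let $A^I$ consist of the rows indexed by $I$.

Condition (A1) gives $M\ge\delta^{-2}$ and $\ln N\le\delta^2M+\ln M$. For small $\delta_0$, therefore, $M$ is large and each term $e^{-cM}$ below is at most $N^{-5}$. We also have
$$\mu\le1,\qquad \mu\nu\le\mu\nu^2\le2,\qquad M\rho=\mu\lambda\le16\beta,$$
$$N\rho=\mu\nu^2\lambda\le2\delta\Gamma,\qquad \mu^2N\le4k,\qquad B=N\varsigma^4/\rho^2.$$

The oracle residual $r=y-As^*$ is the projection of $v$ onto the orthogonal complement of the range of $A_S$. Hence $A_S^Tr=0$, and $r$ is independent of $A_{S^c}$. Given $A$, it is centered Gaussian with covariance at most $\sigma^2I$.

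Call an event *likely* if its probability is at least $1-CN^{-3}$. The event $\Omega$ is the intersection of the likely events in Lemmas 2–5, so $P(\Omega)\ge1-N^{-2}$.

### A.1 Scalar recursions

Let $T(x)=\mathrm{sgn}(x)(|x|-\rho)_+$.

**Lemma 1.** Let $x_{n+1}=T(x_n+u_n)$ and $x'_{n+1}=T(x'_n+u'_n)$. Put $\Delta_n=x_n-x'_n$ and $\theta_n=u_n-u'_n$. For $m<n$:

(a) $\Delta_n=t\Delta_m+p$, where $t\in[0,1]$ and $|p|\le\max_{m\le l<n}|\sum_{j=l}^{n-1}\theta_j|$.

(b) $\sum_{j=m}^{n-1}|\Delta_{j+1}-\Delta_j|\le\min\{|\Delta_m|,2(n-m)\rho\}+2\sum_{j=m}^{n-1}|\theta_j|$.

(c) With $V_l=|\sum_{j=n-l}^{n-1}u_j|-l\rho$, we have $|x_n|\le\max\{|x_m|+V_{n-m},\ \max_{0\le l<n-m}V_l\}$.

(d) If $w_{j+1}=w_j-\rho\,\mathrm{sgn}(w_j)+u_j$ and $x_0=T(w_0)$, then $|w_j-x_j|\le2\rho$ for all $j$.

Parts (a) and (b) also hold when $T$ is replaced by the identity.

*Proof.* We have $\Delta_{j+1}=t_j(\Delta_j+\theta_j)$ with $t_j\in[0,1]$. The weight of $\theta_j$ in $\Delta_n$ is $t_j\cdots t_{n-1}$, which lies in $[0,1]$ and is nondecreasing in $j$. Summation by parts gives (a).

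The quantity $|\Delta_j+\theta_j-\Delta_{j+1}|$ is at most $2\rho$. It is also at most $|\Delta_j|-|\Delta_{j+1}|+|\theta_j|$. Summing gives (b).

For (c), iterate $(x_{j+1})_+\le((x_j)_++u_j-\rho)_+$, and do the same for $-x_j$.

For (d), let $\bar w_0=w_0$ and $\bar w_{j+1}=T(\bar w_j)+u_j$, so that $x_j=T(\bar w_j)$. It suffices to show by induction that $|w_j-\bar w_j|\le\rho$. If $|\bar w_j|>\rho$, then $w_j$ and $\bar w_j$ have the same sign, and their difference is unchanged. Otherwise $|w_j|\le2\rho$, and the new difference is $w_j-\rho\,\mathrm{sgn}(w_j)\in[-\rho,\rho]$. ∎

### A.2 The sensing matrix

For $u\in\mathbb R^M$, define $m(u)\in\mathbb R^N$ by
$$m_i(u)=\max_{0\le l\le l'\le M}\Big|\sum_{j=l}^{l'-1}u_ja_{j,i}\Big|.$$

**Lemma 2.** The following are likely.

(a) $\|a_n\|^2\le(1+\varepsilon/2)\nu^2$ for all $n$. The singular values of $A_S$ lie in $[1/2,2]$, and $\|A_{S^c}^Tu\|\ge\nu\|u\|/10$ for all $u$. Also $M\sigma^2/2\le\|r\|^2\le2M\sigma^2$ and $\|s^*-s\|_\infty\le C\sigma\sqrt{\ln N}$.

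(b) $\|x\|\le C\|A^Ix\|+C\|x_{S^c}\|_1/\sqrt k$ for all $x$.

(c) $\|m(u)\|\le14\nu\|u\|$ for all $u$. In particular, the operator norm of $A$ is at most $14\nu$.

*Proof.* The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [15, Ch. 9]. Together with $\|r\|^2\sim\sigma^2\chi^2_{M-K}$, this gives all of (a) except the last claim. For that claim, given $A_S$ as in (a), each entry of $s^*-s$ is centered Gaussian with variance at most $4\sigma^2$.

For (b), take $k'=\lfloor c_0k\rfloor\ge K$ with a small absolute constant $c_0$. The same estimate and a union bound over supports give $\|x\|/2\le\|A^Ix\|\le2\|x\|$ for all $2k'$-sparse $x$, except with probability $2e^{-cM}$. For general $x$, split $S^c$ into blocks of size $k'$ in order of decreasing $|x_i|$, and join the first block to $S$. The norms of the other blocks sum to at most $\|x_{S^c}\|_1/\sqrt{k'}$. Hence $\|x\|\le2\|A^Ix\|+5\|x_{S^c}\|_1/\sqrt{k'}$.

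For (c), fix a unit vector $u$. Doob's inequality gives $Em_i(u)^2\le16/M$. The function $A\mapsto\|m(u)\|$ is 1-Lipschitz in the Frobenius norm, so Gaussian concentration gives
$$P(\|m(u)\|>4\nu+3)\le e^{-9M/2}.$$
Take a union bound over a $1/2$-net of the sphere of size at most $5^M$. Since $u\mapsto\|m(u)\|$ is a seminorm, its maximum on the sphere is at most $2(4\nu+3)\le14\nu$. ∎

### A.3 Forgetting and the reference orbit

For $i\notin S$, put $\xi_{j,i}=\mu r_ja_{j,i}$. Let $\Phi^i_{m,n}(x)$ be the value at time $n$ of the recursion $x_{j+1}=T(x_j+\xi_{j,i})$ started from $x_m=x$. It is continuous and nondecreasing in $x$.

**Lemma 3.** It is likely that, for every $i\notin S$, every sum of at most $M$ consecutive $\xi_{j,i}$ has magnitude at most $\beta/2$, and
$$\Phi^i_{n-L,n}(\beta)-\Phi^i_{n-L,n}(-\beta)\le\rho\quad\text{for all }n.\tag{5}$$

*Proof.* Condition on $(A_S,v)$ with $\|r\|^2\le2M\sigma^2$, and drop the index $i$. Any $M$ consecutive $\xi_j$ are independent centered Gaussians. Each sum in question has variance at most $2\mu^2\sigma^2\le512\delta^2\beta^2/\ln N$. A union bound over at most $NM^2$ sums proves the first claim.

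For $n-L\le j\le n$, the function $\varphi_j(x)=E\Phi_{j,n}(x)$ is nondecreasing. It is odd, by symmetry of the inputs. Hence $\varphi_j(x)\le0$ for $x\le0$.

Start the recursion from $\beta$ at time $n-L$, and stop it when it first becomes nonpositive. By the Markov property, the paths stopped by time $n$ contribute at most zero to $\varphi_{n-L}(\beta)$. Every other path ends at $\beta+\sum_j\xi_j-L\rho$. Therefore
$$E\big[\Phi_{n-L,n}(\beta)-\Phi_{n-L,n}(-\beta)\big]=2\varphi_{n-L}(\beta)\le2E\Big(\sum_{j=n-L}^{n-1}\xi_j-3\beta\Big)_+\le\beta N^{-10}.$$
Since $\beta/\rho\le N$, Markov's inequality and a union bound over $i$ and $n\bmod M$ give (5). ∎

Let $\mathcal T$ act as $T$ on the coordinates outside $S$ and as the identity on $S$. On the event of Lemma 3, we construct an $M$-periodic solution of
$$z_{n+1}=\mathcal T(z_n+\mu r_na_n).\tag{6}$$

On $S$, take $z_{n,S}=s^*_S+\mu\sum_{j=0}^{n-1}r_ja_{j,S}$. This is periodic because $A_S^Tr=0$.

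For $i\notin S$, Lemma 1(c) shows that $\Phi^i_{0,M}$ maps $[-\beta,\beta]$ into itself. Let $z_{0,i}$ be its largest fixed point there. Applying Lemma 1(c) over a full period, and then (5), gives
$$|z_{n,i}|\le\beta/2,\qquad |z_{n,i}-\tilde z_{n,i}|\le\rho,\qquad\text{where }\tilde z_{n,i}=\Phi^i_{n-L,n}(0).\tag{7}$$
The vector $\tilde z_n\in\mathbb R^{S^c}$ is defined on the whole probability space. It depends only on $r$ and the $L$ rows of $A_{S^c}$ preceding row $n$.

Put $h_n=z_n-s^*$ and
$$W_0=\Big(\sum_{n=0}^{M-1}(a_n^Th_n)^2\Big)^{1/2}+\Big(\frac1M\sum_{n=0}^{M-1}\|h_n\|^2\Big)^{1/2}+N\rho.$$

**Lemma 4.** It is likely that $W_0+\max_n\|h_n\|\le C\delta\Gamma$. Moreover, $E[W_0^2+\|h_n\|^2\mid\Omega]\le C\mathcal E$ for every $n$.

*Proof.* *Coordinates in $S$.* Condition on $A$, with the singular values of $A_S$ at most 2. Then
$$E\|h_{n,S}\|^2\le\mu^2\sigma^2\|A_S\|_F^2\le4\mu^2K\sigma^2.$$
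The $M$ variables $a_{n,S}^Th_{n,S}$ are centered Gaussian, and their variances sum to at most $\mu^2\sigma^2\|A_SA_S^T\|_F^2\le16\mu^2K\sigma^2$. It is likely that each is within $C\sqrt{\ln N}$ standard deviations of zero. Their squares then sum to at most $CK\sigma^2\ln N\le C\delta^2\Gamma^2$. On the event of Lemma 2, also $\|h_{n,S}\|\le\mu\|m(r)\|\le C\sigma\sqrt k$.

*Coordinates outside $S$.* By (7) and Lemma 2(a), replacing $h_{n,S^c}$ by $\tilde z_n$ changes $W_0$ and $\|h_n\|$ by at most $CN\rho$. Lemma 1(c) gives $\|\tilde z_n\|\le2\mu\|m(r)\|\le C\sigma\sqrt k$.

Given $\tilde z_n$, the variable $a_{n,S^c}^T\tilde z_n$ is $\mathcal N(0,\|\tilde z_n\|^2/M)$. It is therefore likely that the squares of these $M$ variables sum to at most $C\sigma^2k\ln N\le C\delta^2\Gamma^2$. This proves the first claim.

For the second claim, it remains to show that $E\tilde z_{n,i}^2\le C\varsigma^4/\rho^2$. For $l\le M$, let
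$$U_l=\max_{l'\le l}\Big|\sum_{j=n-l'}^{n-1}\xi_{j,i}\Big|.$$
Doob's inequality given $r$, followed by Minkowski's inequality and $Er_j^6\le15\sigma^6$, gives $EU_l^2\le Cl\varsigma^2$ and $EU_l^6\le Cl^3\varsigma^6$. Group the window lengths in Lemma 1(c) dyadically, and use $(U-t)_+^2\le\min\{U^2,U^6/t^4\}$. This yields
$$E\tilde z_{n,i}^2\le\sum_{j\ge0:\,2^j\le L}E(U_{2^{j+1}}-2^j\rho)_+^2\le C\sum_{j\in\mathbb Z}\min\Big\{2^j\varsigma^2,\frac{\varsigma^6}{2^j\rho^4}\Big\}\le\frac{C\varsigma^4}{\rho^2}.\qquad∎$$

### A.4 Response to a change of the errors

The actual errors $e_n$ depend on all of $A$, so we need a bound that is uniform over error sequences. For $u\in\mathbb R^M$, define vectors in $\mathbb R^{S^c}$ by
$$\zeta_{2L}(u)=\tilde z_{2L},\qquad \zeta_{n+1}(u)=T\big(\zeta_n(u)+\mu(r_n+u_n)a_{n,S^c}\big).$$
For $n\in I$, let $G_n(u)$ equal $\zeta_n(u)-\zeta_n(0)$ on $S^c$ and $\mu\sum_{j=2L}^{n-1}u_ja_{j,S}$ on $S$. Put $H(u)=(a_n^TG_n(u))_{n\in I}$.

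**Lemma 5.** It is likely that $\|H(u)\|\le C(N\rho+\|u\|+\|u\|^2/\Gamma)$ for all $u$.

*Proof.* On the event of Lemma 2, Lemma 1(a) gives
$$\|G_n(u)-G_n(u')\|\le14\mu\nu\|u-u'\|.\tag{8}$$
Hence $\|H(u)\|\le14\mu\nu\|A\|_F\|u\|\le C\mu\nu^2\sqrt M\|u\|$. This proves the claim when $\|u\|\le\lambda/\sqrt M$ or $\|u\|\ge M\lambda$.

The remaining range is covered by $O(\ln M)$ dyadic radii. It suffices to show, for each such radius $t$, that $\sup_{\|u\|\le t}\|H(u)\|\le Ct$ outside a further event of probability $Ce^{-M}$.

Write $H=H^S+H^{S^c}$ according to the coordinates used in the inner product. Treat each $Q\in\{S,S^c\}$ separately. For $Q=S^c$, first condition on $(A_S,v)$ and on the rows before $2L$. In both cases, $G_{n,Q}$ is determined before $a_{n,Q}$ is revealed. So for fixed $u,u'$,
$$H^Q_n(u)-H^Q_n(u')=\gamma_n\,\|G_{n,Q}(u)-G_{n,Q}(u')\|/\sqrt M,$$
where the $\gamma_n$, $n\in I$, are independent standard Gaussians. (Use a fixed unit direction to define $\gamma_n$ when the difference vanishes.) For $l\ge1$,
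$$P\Big(\sum_n\gamma_n^2>40lM\Big)\le2^{M/2}e^{-10lM}.$$

Let $\mathcal N_l$ be a $2^{-l}t$-net of the ball of radius $t$, with $|\mathcal N_l|\le6^{lM}$ and $\mathcal N_0=\{0\}$. Take a union bound over all $l\ge1$ and all pairs in $\mathcal N_l\times\mathcal N_{l-1}$. Outside an event of probability $\sum_le^{-6lM}$, (8) gives
$$\|H^Q(u)-H^Q(u')\|\le C\sqrt l\,\|u-u'\|$$
for every such pair. Approximate any $u$ in the ball by successive net points and use continuity. Then $\|H^Q(u)\|\le Ct\sum_l\sqrt l\,2^{-l}\le Ct$. ∎

## Appendix B: Proof of Theorem 1

We work on $\Omega$. Steps 1–5 are deterministic.

**Step 1: comparison with the orbit.** Define
$$f_{n,i}=\begin{cases}-\mathrm{sgn}(w_{n,i})(1-\alpha|w_{n,i}|)_+,&i\in S,\\ \mathrm{sgn}(w_{n,i})\min\{\alpha|w_{n,i}|,1\},&i\notin S.\end{cases}$$
Then $\kappa g(w_n)$ equals $\rho f_n$ on $S$ and $-\rho\,\mathrm{sgn}(w_n)+\rho f_n$ off $S$. Let
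$$b_0=\mathcal T(w_0),\qquad b_{n+1}=\mathcal T(b_n+\mu e_na_n+\rho f_n).\tag{9}$$
We have $b_n=w_n$ on $S$, and Lemma 1(d) gives $\|b_n-w_n\|_\infty\le2\rho$.

If $|s_i|\ge2/\alpha$, then $|s_i^*|\ge1/\alpha$ by Lemma 2(a) and (A3). For these $i$, and for $i\notin S$, we have $|f_{n,i}|\le\alpha|w_{n,i}-s_i^*|$. Hence
$$\|f_n\|\le\alpha\|w_n-s^*\|+\sqrt{K_0}.$$

Put $d_n=b_n-z_n$ and $\eta_n=e_n-r_n$. Then
$$\eta_n=-a_n^Td_n-q_n,\qquad q_n=a_n^T(h_n+w_n-b_n).\tag{10}$$
Let $W=W_0+\lambda\sqrt{K_0}$. By Lemma 4 and (A1), $W\le C\delta\Gamma$.

In Steps 2–4 we consider one period, relabeled as $0\le n\le M$. Set
$$x=\|d_0\|,\qquad x'=\|d_M\|,\qquad U=\max_{0\le n\le M}\|d_n\|,\qquad F^2=\frac1M\sum_{n<M}\|f_n\|^2,$$
$$p_i=\mu m_i(\eta)+\rho\sum_{n<M}|f_{n,i}|.$$
The number $p_i$ bounds every partial sum, over an interval in the period, of the difference between the inputs of (9) and (6) in coordinate $i$. The definitions and Lemma 2 give
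$$\|q\|\le3W,\qquad \lambda F\le\alpha\lambda U+W,\qquad \nu\|p\|\le28\|\eta\|+2\lambda F.\tag{11}$$

**Step 2: dissipation by thresholding.** For $i\notin S$, let $\rho\omega_{n,i}$ and $\rho\omega'_{n,i}$ be the amounts subtracted by $T$ at step $n$ of (9) and (6). Both $\omega_{n,i}$ and $\omega'_{n,i}$ lie in $[-1,1]$, and each equals the sign of the corresponding output when that output is nonzero. Thus every term of
$$P_n=2\rho\sum_{i\notin S}d_{n+1,i}(\omega_{n,i}-\omega'_{n,i})$$
is nonnegative, and
$$\|d_{n+1}\|^2+P_n\le\|d_n+\mu\eta_na_n+\rho f_n\|^2.\tag{12}$$

Define $\pi_i=(|d_{L,i}|-p_i-\beta/2)_+$ for $i\notin S$, and $\pi_i=0$ on $S$. Suppose $\pi_i>0$ and, by symmetry, $d_{L,i}>0$. Lemma 1(a) gives $d_{n,i}\ge\pi_i+\beta/2$ for $0\le n\le L$. By (7), $b_{n,i}>0$ at these times, so $\omega_{n,i}=1$ for $n<L$. On the other hand,
$$\rho\sum_{n<L}\omega'_{n,i}=z_{0,i}-z_{L,i}+\sum_{n<L}\xi_{n,i}\le3\beta/2.$$
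Since $L\rho=4\beta$, coordinate $i$ contributes at least $5\beta\pi_i$ to $\sum_nP_n$. Therefore
$$\sum_{n<M}P_n\ge\tfrac5{16}\mu\lambda\|\pi\|_1.\tag{13}$$

**Step 3: the energy inequality.** By (A2) and Lemma 2(a), $\mu\|a_n\|^2\le2-\varepsilon$. With (10), this gives
$$\|d_n+\mu\eta_na_n\|^2\le\|d_n\|^2-\varepsilon\mu\eta_n^2+2\mu|\eta_nq_n|.$$
Expanding (12) and applying Young's inequality, we get
$$\|d_{n+1}\|^2+P_n+\tfrac\varepsilon2\mu\eta_n^2\le\|d_n\|^2+C\mu q_n^2+2\rho\|f_n\|\|d_n\|+C\rho^2\|f_n\|^2.$$
Over the period, the last three terms sum to at most $C\mu(W^2+\lambda FU+\lambda^2F^2)$.

Summing up to the time at which $U$ is attained and using (11) gives $U^2\le x^2+C(\delta U^2+WU+W^2)$. For small $\delta_0$, it follows that
$$U\le2x+CW,\qquad \lambda F\le C(\alpha\lambda x+W).\tag{14}$$
Put $\Theta=\|\eta\|^2+\lambda\|\pi\|_1$. Summing over the whole period and using (13) gives
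$$x'^2+c\mu\Theta\le x^2+C\mu(\alpha\lambda x^2+Wx+W^2).\tag{15}$$

**Step 4: the dissipation controls the error.** For $i\notin S$, the point $b_{L,i}$ is within $\pi_i+p_i$ of $[-\beta,\beta]$, and $z_{L,i}$ lies in that interval. Compare $b_{n,i}$ with the flow $\Phi^i_{L,n}$ started at the nearest point of the interval. Lemma 1(a) and (5) give
$$|d_{2L,i}|\le\pi_i+2p_i+\rho\qquad(i\notin S).\tag{16}$$

So $d_{2L}=d'+d''$, with $\|d'_{S^c}\|_1\le\|\pi\|_1$ and $\|d''\|\le2\|p\|+\rho\sqrt N$. Apply Lemma 2(b) to $d'$ and the operator norm bound to $d''$. Lemma 1(a) also gives $x'\le\|d_{2L}\|+\|p\|$. Hence
$$x'\le C\big(\|A^Id_{2L}\|+\|\pi\|_1/\sqrt k+\nu\|p\|+N\rho\big).\tag{17}$$

To bound $A^Id_{2L}$, put $Y_n=d_n-G_n(\eta)$ for $n\in I$, so that $Y_{2L}=d_{2L}$. Let $V_i$ be the total variation of $Y_{n,i}$ over $I$. On $S$, the increments of $Y_n$ are $\rho f_n$, so $V_i\le p_i$. Off $S$,
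$$Y_n=(b_n-\zeta_n(\eta))-(z_n-\zeta_n(0)).$$
The inputs of the first pair differ by $\rho f_n$, and those of the second pair agree. Lemma 1(b), (7) and (16) give
$$V_i\le\min\{\pi_i,2M\rho\}+4p_i+3\rho.$$
Since $\nu^2\sum_i\min\{\pi_i,2M\rho\}^2\le2\nu^2\mu\lambda\|\pi\|_1\le4\Theta$, we obtain
$$\nu\|V\|\le C(\sqrt\Theta+\nu\|p\|+N\rho).$$

For a unit vector $u$ supported on $I$, summation by parts and Lemma 2(c) yield
$$\sum_{n\in I}u_na_n^T(Y_n-Y_{2L})\le\sum_iV_im_i(u)\le14\nu\|V\|.$$
By (10),
$$a_n^Td_{2L}=-\eta_n-q_n-H_n(\eta)-a_n^T(Y_n-Y_{2L}).$$
Hence $\|A^Id_{2L}\|\le\|\eta\|+\|q\|+\|H(\eta)\|+14\nu\|V\|$. Insert this in (17), and use Lemma 5, (11) and (14). The result is
$$x'\le C\big(\sqrt\Theta+\Theta/\Gamma+\alpha\lambda x+W\big).\tag{18}$$

**Step 5: contraction.** We claim that, for a large constant $C_1$ and then a small $\delta_0$,
$$x\ge C_1W\ \text{ and }\ \alpha x\le2\delta\sqrt k\quad\Longrightarrow\quad x'\le x-c\mu\min\{x,\Gamma\},\tag{19}$$
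with $c\le1/2$.

This is immediate if $x'\le x/2$. Otherwise (18) gives $x/4\le C(\sqrt\Theta+\Theta/\Gamma)$. So $\Theta\ge c\psi$, where $\psi=x\min\{x,\Gamma\}$ and $c$ does not depend on $C_1$. The hypotheses and (A3) also give
$$\alpha\lambda x^2\le2\delta\psi,\qquad Wx+W^2\le2\max\{1/C_1,C\delta\}\,\psi.$$
Thus (15) yields $x'^2\le x^2-c\mu\psi$, which proves (19).

Now let $x_t=\|d_{tM}\|$. If $x_t<C_1W$, then (14) gives $x_{t+1}\le C_2W$ for a constant $C_2$. Initially,
$$x_0\le R+\|h_0\|+2\rho\sqrt N\le\|w_0-s\|+C\delta\Gamma.$$
By (A3) and (A4), $\alpha\max\{x_0,C_2W\}\le2\delta\sqrt k$ for small $\delta_0$.

Define $\bar x_0=x_0$ and $\bar x_{t+1}=\bar x_t-c\mu\min\{\bar x_t,\Gamma\}$. This update is an increasing function of $\bar x_t$, and $\bar x_t\le x_0$. Induction using (19) therefore gives
$$x_t\le\max\{C_2W,\bar x_t\}.\tag{20}$$
There are at most $x_0/(c\mu\Gamma)$ steps with $\bar x_t>\Gamma$, and every other step multiplies $\bar x_t$ by $1-c\mu$. Since $\|h_0\|+2\rho\sqrt N\le\Gamma$,
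$$\bar x_t\le x_0\min\{1,e^{x_0/\Gamma-c\mu t}\}\le CRe^{R/\Gamma-c\mu t}+\|h_0\|+2\rho\sqrt N.$$

For $t=\lfloor n/M\rfloor$, (14) gives
$$\|w_n-s^*\|\le2x_t+CW+\|h_n\|+2\rho\sqrt N.$$
This proves (3) with $\Xi_n=C(W_0+\|h_0\|+\|h_n\|)$. Lemma 4 supplies both bounds on $\Xi_n$. When $\sigma=0$ we have $h_n=0$, so $\Xi_n=CN\rho$.

**Step 6: the steady state.** On $\Omega$ we have $R\le2\delta\sqrt k/\alpha$, so the first term of (3) tends to zero uniformly. Minkowski's inequality gives (4).

By rotation invariance, $\|s^*-s\|^2$ has the law of $M\sigma^2\chi^2_K/\chi^2_{M-K+1}$ with independent numerator and denominator. Its mean is $KM\sigma^2/(M-K-1)$, and its second moment is at most $CK^2\sigma^4$. The formula for $D^*$ follows from the Cauchy–Schwarz inequality and $P(\Omega^c)\le N^{-2}$. ∎

## Appendix C: Proof of Theorem 2

The hypotheses give $\mathcal E\le B+2\delta^2K\sigma^2$, so the upper bound follows from (4). For a sufficiently small constant $c_1$, (4) also gives the lower bound when $B\le c_1K\sigma^2$. It remains to prove $D\ge cB$ when $B>c_1K\sigma^2$. All expectations below are conditional on $\Omega$.

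By (A2) and (A3), $B\le2\delta^2M\sigma^2$, and so $\mathcal E\le4\delta^2M\sigma^2$. Sum (15) over the periods and use (20), in which $\bar x_t\to0$ uniformly on $\Omega$. This gives
$$\limsup_n\frac1n\sum_{j<n}E\eta_j^2\le\frac{C\,EW^2}{M}\le C\delta^2\sigma^2.$$
Since $e_j^2\ge r_j^2/2-\eta_j^2$ and $\|r\|^2\ge M\sigma^2/2$, it follows that
$$\liminf_n\frac1n\sum_{j<n}Ee_j^2\ge\sigma^2/8.\tag{21}$$

Let $\tau=\lfloor\varsigma^2/(3200\rho^2)\rfloor$. We have
$$\frac{\varsigma^2}{\rho^2}=\frac{M\sigma^2}{\lambda^2}\le M,\qquad \frac{\varsigma^4}{\rho^4}=\frac{B}{N\rho^2}\ge\frac{c_1N}{\delta^2}.$$
Hence $1\le\tau\le M$.

Any $\tau$ consecutive iterations therefore use distinct rows, and the attractor moves each coordinate by at most $\tau\rho$ during them. By (2) and the lower bound on $A_{S^c}^T$ in Lemma 2(a),
$$\|(w_{n+\tau}-w_n)_{S^c}\|^2\ge\frac{\mu^2\nu^2}{200}\sum_{j=n}^{n+\tau-1}e_j^2-N\tau^2\rho^2.$$
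The left side is at most $2\|w_{n+\tau}-s\|^2+2\|w_n-s\|^2$. Take expectations, average over $n$, and use (21):
$$4D\ge N\Big(\frac{\tau\varsigma^2}{1600}-\tau^2\rho^2\Big)\ge\frac{N\tau\varsigma^2}{3200}\ge\frac{cN\varsigma^4}{\rho^2}=cB.\qquad∎$$
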